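\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Optimal Scheduling in Colocated Networks With Per-Slot Feedback and Heterogeneous Arrival Times and Deadlines Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case complexity of scheduling real-time traffic over unreliable wireless links when every transmission is acknowledged. In a colocated network whose packets share one arrival time and one deadline, a greedy rule is known to be optimal. We prove that once arrival times and deadlines may both differ, maximizing weighted timely throughput is PSPACE-complete. This holds even if the traffic is deterministic and all links have the same success probability, which may be any fixed rational in $(0,1)$. The hardness persists at inverse-polynomial accuracy and extends to admission control. Unless $\mathrm{PSPACE}=\mathrm{MA}$, schedulers with polynomial memory and polynomial work per slot cannot attain the capacity region of every such network, even with unlimited precomputation and convergence time. With no complexity assumption, some networks of size $n$ require $2^{n^{\Omega(1)}}$ inequalities in any linear program describing their capacity region. For two cells with arbitrary conflicts between them, polynomial-size schedulers lose a constant fraction of the capacity in the worst case, unless the polynomial hierarchy collapses.
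\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper asks whether packets with hard deadlines can be scheduled over lossy wireless links both optimally and with low complexity. For traffic without deadlines, low complexity need not cost any throughput. The maxweight schedule is NP-hard to find in general, but the search can be spread over many slots, as in the randomized algorithm of \cite{Tassiulas98} and in adaptive CSMA \cite{Jiang10}. The price of hardness is then paid in delay \cite{Shah11}.

For real-time traffic, Hou, Borkar, and Kumar \cite{Hou09} solved the case of an access point whose packets all arrive at the start of a frame and expire at its end. They gave an explicit capacity region and optimal priority rules. The model was extended in \cite{Hou10, Jaramillo10}, and Jaramillo, Srikant, and Ying \cite{JSY} allowed arrivals and deadlines anywhere in the frame. When each transmission is acknowledged, their scheduler must optimize over adaptive policies in every frame. They showed that a greedy rule does this in the setting of \cite{Hou09}, and observed that duality gives no simple decomposition in general.

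Later algorithms for general traffic give up either efficiency or optimality. Deng \emph{et al.} \cite{Deng17} describe the capacity region of an access point by a linear program whose size is exponential in the number of flows. Largest-deficit-first and randomized policies are simple, but are guaranteed only a fraction of the region \cite{Kang16, Tsanikidis21}. For identical colocated links the fraction proved in \cite{Tsanikidis21} lies between $1/2$ and $1-1/e$. To our knowledge, it has not been established whether an efficient optimal scheduler can exist.

Existing hardness results for stochastic control rely on structure that an access point lacks, such as precedence constraints \cite{Papadimitriou85}, general routing or transition rules \cite{Papadimitriou99}, or parallel machines \cite{Moseley26}. The closest is the theorem of Papadimitriou, Pollner, Saberi, and Wajc \cite{PPSW} that online stochastic matching in an arbitrary bipartite graph is PSPACE-hard to approximate. At an access point each packet can use only an interval of slots, and the only randomness is one coin toss per slot. Our main technical step shows that this is enough to simulate online matching in any bipartite graph.

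We prove the following, for deterministic traffic and identical links with any fixed rational success probability in $(0,1)$:
\begin{enumerate}
\item In a colocated network with heterogeneous arrival times and deadlines, the per-frame problem of \cite{JSY} is PSPACE-complete. This problem and admission control remain PSPACE-hard at inverse-polynomial accuracy, the latter under Turing reductions.
\item Unless $\mathrm{PSPACE}=\mathrm{MA}$, schedulers of size polynomial in the network size and $1/\epsilon$ cannot always attain a fraction $1-\epsilon$ of the capacity region. No limit is placed on precomputation or on convergence time, so here hardness costs throughput itself.
\item Unconditionally, the capacity region of some colocated networks has no polynomial-size linear description, even with auxiliary variables and a suitable inverse-polynomial error.
\item For two cells with arbitrary conflicts between them, the per-frame problem is PSPACE-hard to approximate within some constant. Polynomial-size schedulers then lose a constant fraction of the capacity in the worst case, unless the polynomial hierarchy collapses.
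\end{enumerate}

Section \ref{model} describes the network and Section \ref{formulation} the computational problems. The reduction is developed in Section \ref{reduction}. Its consequences for colocated networks are drawn in Section \ref{colocated}, and those for two cells in Section \ref{twocells}. Section \ref{conclusions} closes with open questions. The proofs are collected in the appendixes.

\section{Network Model}
\label{model}

We use a special case of the per-slot feedback model of \cite{JSY}. There is a set $\cL$ of links, and time is divided into frames of $T$ slots. In every frame, link $l$ receives one packet at the start of slot $t_l$. The packet is discarded unless it is delivered by the end of slot $\tau_l$, where $1\le t_l\le\tau_l\le T$. The \emph{window} $\{t_l,\ldots,\tau_l\}$ is known and is the same in all frames. We identify a link with its packet, which is \emph{pending} while it is inside its window and undelivered. The \emph{size} of the network is $n=|\cL|+T$.

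In each slot a set of non-conflicting pending packets is transmitted. Each transmission succeeds independently with probability $p$, and the outcome is known at the end of the slot. Throughout the paper $p\in(0,1)$ is an arbitrary fixed rational number, on which all constants and polynomials may depend.

We consider two interference structures:
\begin{enumerate}
\item Colocated networks: every two links conflict.
\item Two-cell networks: $\cL$ is split into two cells. Links in the same cell conflict, and the conflicts between the cells are arbitrary. At most two links transmit at a time.
\end{enumerate}

The colocated case is the setting of the greedy theorem \cite[Theorem 2]{JSY}, with equal success probabilities, except that a window need not be the whole frame.

\section{Problem Formulation}
\label{formulation}

A \emph{policy} $\rho$ selects the transmissions of one frame, possibly at random, using the feedback received so far. Let $\mu_l(\rho)$ be the probability that it delivers packet $l$. The capacity region is the polytope
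\begin{equation*}
\cC=\{x\in\mathbb{R}_+^{\cL}: x\le\mu(\rho)\mbox{ for some policy }\rho\}.
\end{equation*}
A vector $x$ of required delivery ratios is \emph{met} if for all $l\in\cL$
\begin{equation*}
\liminf_{F\to\infty}\frac1F\sum_{k=1}^F\Pr(l\mbox{ is delivered in frame }k)\ge x_l .
\end{equation*}
Given the past, any scheduler acts within a frame as a policy. Hence $x$ can be met if and only if $x\in\cC$, and deciding this is the \emph{admission control} problem.

For weights $w\in\mathbb{R}_+^{\cL}$, the \emph{per-frame problem} is
\begin{equation}
\label{perframe}
W(w)=\max_\rho\, w\cdot\mu(\rho)=\max_{\mu\in\cC}\,w\cdot\mu .
\end{equation}
The algorithm of \cite{JSY} solves \eqref{perframe} in every frame, with weights given by the service deficits plus fixed offsets. In the other two channel models of that paper, known channel state and per-frame feedback, the corresponding problem for our colocated networks is a maximum weight matching between packets and slots.

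To rule out algorithms that avoid \eqref{perframe} altogether, we need a general notion of low complexity.

\begin{definition}
A \emph{scheduler of size $S$} consists of a register and a Boolean circuit with at most $S$ gates, inputs and outputs included. Once per slot the circuit reads the register, the latest feedback, and fresh random bits. It outputs the links to activate and the new register contents. An infeasible output counts as idling. The circuit and the initial register may depend arbitrarily on the network and on the requirements.
$\hfill\diamond$
\end{definition}

Polynomial size covers every algorithm with polynomially bounded memory and work per slot, including any tables or parameters that it has computed offline.

Finally, the \emph{extension complexity} of a polyhedron is the least number of inequalities in a linear system, possibly with auxiliary variables, that projects onto it.

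\section{Reduction From Stochastic Formulas}
\label{reduction}

We pass from a satisfiability problem to a matching game, and from the game to a colocated network.

\subsection{Stochastic Formulas}

A \emph{stochastic formula} \cite{Papadimitriou85, CFLS} has an ordered list of Boolean variables, each of which is a \emph{coin} or a \emph{choice}, and $m$ clauses. A clause is a disjunction of one to three literals on distinct variables. We require that no coin appears negated, and we delete variables that appear in no clause.

The variables are set in order. Coins are fair and independent, and a \emph{strategy} $\sigma$ sets each choice, possibly at random, after seeing the earlier values. For clause weights $y\in[0,1]^m$, define
\begin{equation*}
\cost(\sigma,y)=\sum_{j=1}^m y_j\Pr(\mbox{clause $j$ is violated under }\sigma)
\end{equation*}
and $\opt(y)=\min_\sigma\cost(\sigma,y)$. The next lemma is a standard consequence of $\mathrm{IP}=\mathrm{PSPACE}$. That negated coins can be avoided was shown in \cite{CFLS}.

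\begin{lemma}
\label{formula_lemma}
For every language in PSPACE there is a polynomial-time map from inputs to stochastic formulas with weights $y$ and a threshold $t$, such that $\opt(y)\le t$ for members and $\opt(y)\ge t+1/(6m)$ for non-members.
$\hfill\diamond$
\end{lemma}

\subsection{A Matching Game}

A \emph{matching game} has rounds $1,\ldots,I$, resources $1,\ldots,K$, a set $\mathcal{E}$ of edges $(i,k)$ between rounds and resources, and positive integers $s_1,\ldots,s_I$. Its size is $K+|\mathcal{E}|+\sum_i s_i$. Round $i$ is \emph{live} with probability $p^{s_i}$, independently of the others, and the player learns this on reaching the round. Given rewards $v\in[0,1]^{\mathcal{E}}$, in a live round $i$ the player either passes, or uses up an unused resource $k$ with $(i,k)\in\mathcal{E}$ and earns $v_{ik}$. Let $\val(v)$ be the largest expected total.

The following reduction uses the pattern of \cite{PPSW}, in which literals are resources and clauses are rounds that are rarely live. There, choices are made in rounds that occur with certainty. Our channel offers no such rounds, so we spread each choice over many copies.

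\begin{lemma}
\label{game_lemma}
Consider a stochastic formula in which every variable occurs in at most $\Delta$ clauses, and let $\delta\in(0,1]$. In time $\poly(m\Delta/\delta)$ one can construct a matching game of size at most $m\poly(\Delta/\delta)$, a number $\pi\in(0,1)$ with $1/\pi\le\poly(\Delta/\delta)$, and affine maps $v(y)\in[0,1]^{\mathcal{E}}$ and $a(y)\in\mathbb{R}$ on $[0,1]^m$, such that:
\begin{enumerate}
\item $\val(v(y))\le a(y)-\pi[\opt(y)-\delta m]$ for all $y$.
\item For each $\sigma$ there is one game strategy that, for all $y$, earns at least $a(y)-\pi[\cost(\sigma,y)+\delta m]$ in expectation. $\hfill\diamond$
\end{enumerate}
\end{lemma}

\subsection{Embedding the Game in a Colocated Network}

We represent an edge $(i,k)$ by a packet, called a \emph{token}, whose arrival time encodes $i$ and whose deadline encodes $k$. Round $i$ becomes a short run of slots that leaves room for one token with probability $p^{s_i}$. Later arrivals get slightly larger weights, so it does not pay to spend this room on a token of an earlier round.

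It remains to stop the scheduler from using a resource twice. To this end, each deadline is preceded by a long run of slots with so many heavy packets that room for tokens is left only rarely. The expected gain from this room is a strictly concave function of the number of waiting tokens. We cancel its linear part through the weights. What is left is a penalty that vanishes only if exactly one token per deadline was delivered early.

\begin{lemma}
\label{embedding_lemma}
Given a matching game of size $R$ and $\delta\in(0,1]$, one can construct in time $\poly(R/\delta)$ a colocated network, numbers $A_0$ and $\beta\ge1/\poly(R/\delta)$, and an affine map $w(v)\in[1,2]^{\cL}$ on $[0,1]^{\mathcal{E}}$, such that:
\begin{enumerate}
\item $W(w(v))\le A_0+\beta[\val(v)+\delta]$ for all $v$.
\item For each game strategy, with expected earnings $e(v)$, there is one policy $\rho$ with $w(v)\cdot\mu(\rho)\ge A_0+\beta[e(v)-\delta]$ for all $v$. $\hfill\diamond$
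\end{enumerate}
\end{lemma}

Apply Lemma \ref{game_lemma} with $\Delta=m$ and accuracy $\delta/(2m)$, and then Lemma \ref{embedding_lemma} with accuracy $\pi\delta/2$. Setting $\gamma=\beta\pi$ and $A(y)=A_0+\beta a(y)$ gives the statement on which Section \ref{colocated} rests.

\begin{corollary}
\label{simulation}
Given a stochastic formula and $\delta\in(0,1]$, one can construct in time $\poly(m/\delta)$ a colocated network, a number $\gamma\ge1/\poly(m/\delta)$, and affine maps $w(y)\in[1,2]^{\cL}$ and $A(y)$ with the following properties. For all $\mu\in\cC$ and $y\in[0,1]^m$,
\begin{equation}
\label{upper}
w(y)\cdot\mu\le A(y)-\gamma[\opt(y)-\delta].
\end{equation}
For each $\sigma$ there is $\mu^\sigma\in\cC$ such that, for all $y\in[0,1]^m$,
\begin{equation}
\label{lower}
w(y)\cdot\mu^\sigma\ge A(y)-\gamma[\cost(\sigma,y)+\delta].
\end{equation}
$\hfill\diamond$
\end{corollary}

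\section{Complexity Results for Colocated Networks}
\label{colocated}

\subsection{The Per-Frame Problem and Admission Control}

\begin{theorem}
\label{main_theorem}
For colocated networks with integer weights written in unary, deciding whether $W(w)>a$ for a given rational $a$ is PSPACE-complete. It is PSPACE-hard even to distinguish $W(w)\ge a+1$ from $W(w)\le a$.
$\hfill\diamond$
\end{theorem}

Since $W(w)\le\sum_l w_l$, the relative gap is inverse-polynomial. Thus $W(w)$ has no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{PSPACE}$. Admission control is hard at the same level of accuracy.

\begin{theorem}
\label{admission_theorem}
For colocated networks, deciding whether a rational vector $x$ lies in $\cC$ is in PSPACE. It is PSPACE-hard under polynomial-time Turing reductions, even if an algorithm need only accept when $x\in(1-\epsilon)\cC$ and reject when $x\notin\cC$, with $1/\epsilon$ given in unary.
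$\hfill\diamond$
\end{theorem}

\subsection{Low-Complexity Schedulers}

Theorem \ref{main_theorem} might seem to leave room for a scheduler that is designed offline, or that improves slowly over many frames. The next result excludes both. Recall that MA is the class of languages whose members have short certificates that can be checked in randomized polynomial time. It lies in the second level $\Sigma_2^p$ of the polynomial hierarchy \cite{Arora09}, so $\mathrm{PSPACE}=\mathrm{MA}$ would collapse the hierarchy.

\begin{theorem}
\label{scheduler_theorem}
Suppose there is a constant $c$ such that, for every colocated network of size $n$, every $x\in\cC$, and every $\epsilon\in(0,1)$, some scheduler of size $(n/\epsilon)^c$ meets $(1-\epsilon)x$. Then $\mathrm{PSPACE}=\mathrm{MA}$.
$\hfill\diamond$
\end{theorem}

Interactive proofs were used in a similar way in \cite{Allender02} to exclude small policies for general factored Markov decision processes.

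The obstruction comes from per-slot feedback. With per-frame feedback and the same arrivals, a policy is a mixture of fixed schedules. By Carath\'eodory's theorem $|\cL|+1$ of them suffice for any point of the corresponding region. Schedulers of size $\poly(n/\epsilon)$ then exist for every interference graph.

\subsection{Linear Descriptions of the Capacity Region}

The last result of this section needs no complexity assumption. It shows that a description such as that of \cite{Deng17} cannot be compressed to polynomial size by any choice of variables.

\begin{theorem}
\label{lp_theorem}
For every $N$ there are a colocated network of size at most $\poly(N)$ and an $\epsilon\ge1/\poly(N)$ such that every polytope $P$ with $(1-\epsilon)\cC\subseteq P\subseteq\cC$ has extension complexity $2^{\Omega(N)}$.
$\hfill\diamond$
\end{theorem}

\section{Two Interfering Cells}
\label{twocells}

The gaps above are inverse-polynomial because the game enters the colocated network as a small perturbation of the weights. A second cell allows an exact embedding at full scale. Combining it with Lemma \ref{game_lemma} and the constant-gap hardness of stochastic formulas from \cite{CFLS, PPSW} gives a constant loss.

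\begin{theorem}
\label{twocell_theorem}
There is a constant $\epsilon_0>0$, depending only on $p$, such that for two-cell networks:
\begin{enumerate}
\item Approximating $W(w)$ within a factor $1-\epsilon_0$ is PSPACE-hard, even for weights in $[1,3]$.
\item Suppose there is a constant $c$ such that, for every network of size $n$ and every $x\in\cC$, some scheduler of size $n^c$ meets $(1-\epsilon_0)x$. Then $\mathrm{PSPACE}=\mathrm{P}^{\Sigma_2^p}$, and the polynomial hierarchy collapses. $\hfill\diamond$
\end{enumerate}
\end{theorem}

In these networks a maximum weight independent set is found by checking all pairs of links. The usual source of hardness in wireless scheduling is therefore absent.

\section{Conclusions}
\label{conclusions}

We have shown that the difficulty of per-slot feedback noted in \cite{JSY} is inherent. Allowing heterogeneous windows takes a colocated network of identical links from a greedy solution to a PSPACE-complete problem. Its capacity region may have no small linear description and, unless the polynomial hierarchy collapses, cannot always be attained by small schedulers.

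These are worst-case statements, and our polynomials have large degree. For one cell they do not exclude an algorithm that is polynomial for each fixed $\epsilon$. Our networks also need both different arrival times and different delay bounds. We leave open the exact complexity when all packets arrive together, or all have the same delay bound, as well as the best constant in Theorem \ref{twocell_theorem}.

\appendices

\section{Proof of Lemma \ref{formula_lemma}}

By \cite{Shamir92}, every language in PSPACE has an interactive proof of polynomial length in which the verifier's messages are fair coin tosses and the verdict is a polynomial-time function of the input and the transcript. The best prover is accepted with probability at least $2/3$ on members and at most $1/3$ on non-members.

List the bits of the transcript in order, with the verifier's bits as coins and the prover's bits as choices. Append one choice for each gate of a circuit that computes the verdict. Take the usual clauses stating that each gate is evaluated correctly, and one clause stating that the output is true. Let $m_0$ be the number of clauses. Correct gate values violate no clause on an accepting transcript and one clause on a rejecting transcript, and on a rejecting transcript all gate values violate some clause. So the least expected number of violated clauses is at most $1/3$ for members and at least $2/3$ for non-members.

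To remove negated coins, insert a choice $z'$ after each coin $z$, and replace $z$ by $z'$ in the $m_0$ clauses, which keep weight $1$. Add the clause $(z')$ with weight $m_0$ and the clause $(z\vee\neg z')$ with weight $2m_0$. Together these two cost
\begin{equation*}
m_0\mathbf{1}\{z\mbox{ is false}\}+m_0\mathbf{1}\{z'\ne z\}.
\end{equation*}
One disagreement costs as much as all the original clauses, so it is optimal to set $z'=z$ always. The optimum therefore rises by exactly $m_0/2$ per coin. Dividing the weights by $2m_0$ puts them in $[0,1]$ and leaves a gap of $1/(6m_0)\ge1/(6m)$ above a known threshold.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{game_lemma}}

\emph{Construction.} Let $M=\lceil36/(p\delta^2)\rceil$, and let $\pi$ be the largest power of $p$ with
\begin{equation}
\label{pi_choice}
\pi\le\frac{\delta p^3}{6\Delta M^2}.
\end{equation}
Let $J$ be the least integer with $(1-\pi)^J\le1/2$. The game starts with the following \emph{variable rounds}, in the order of the variables. All their edges have reward $1$.
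\begin{itemize}
\item A choice $z$ has resources $(z,b)$ and $(\neg z,b)$ for $b=1,\ldots,M$, called the copies of its two literals. It has $M$ rounds, each live with probability $p$. The $b$th round is adjacent to $(z,b)$ and $(\neg z,b)$.
\item A coin has one resource, which is the only copy of its literal. It has $J$ rounds adjacent to that resource, each live with probability $\pi$.
\end{itemize}
Then come the \emph{tests}. Let $d_j\le3$ be the number of choices in clause $j$. For each of the $M^{d_j}$ ways to select one copy of each of its literals, there is a round adjacent to the selected copies. It is live with probability $\pi$, and its edges have reward $y_j/(pM)^{d_j}\le1$. Each resource is adjacent to at most $\Delta M^2$ tests. There are at most $3m$ variables, so the size is as claimed.

Call a coin false if one of its rounds is live. This has probability within $\pi$ of $1/2$. Such a coin can be turned into a fair one, and conversely, by a private random correction that changes it with probability at most $\pi$. Running a formula strategy on corrected coins changes the violation probability of each clause by at most $3\pi\le\delta/2$.

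Let $S$ be the set of resources used in the variable rounds, so that these rounds earn $|S|$. For a literal $\ell$ of a choice, let $\eta_\ell$ be the number of its copies in $S$ divided by $pM$. For a coin, let $\eta_\ell$ be the indicator that its resource is in $S$. Let $G(S)$ be $\pi$ times the total reward of the tests that have a neighbor outside $S$. Counting these tests gives
\begin{equation}
\label{G_def}
G(S)=\pi\sum_{j}y_j\Big(p^{-d_j}-\prod_{\ell\in\text{clause }j}\eta_\ell\Big).
\end{equation}
Call $S$ \emph{full} if every live variable round has a neighbor in $S$. The size of a full set is determined by which rounds are live. Let $a_0$ be its mean, and put $a(y)=a_0+\pi\sum_jy_jp^{-d_j}$.

\emph{Part 1.} Any game strategy earns at most $E[|S|+G(S)]$. Adding one resource to $S$ lowers $G$ by at most $\pi\Delta M^2\le1$, so $|S|+G(S)$ is nondecreasing in $S$. We may therefore enlarge $S$ to a full set, by adding the resource of each false coin and adding $(z,b)$ whenever the strategy passed in a live $b$th round of a choice $z$.

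Let $X_z$ be the number of live rounds of a choice $z$. Then $\eta_z+\eta_{\neg z}=X_z/(pM)$. At the end of these rounds, use fresh randomness to assign $z$, making its literal $\ell$ false with probability $\eta_\ell/(\eta_z+\eta_{\neg z})$, or $1/2$ if $X_z=0$. This uses no information about later coins, so it is a formula strategy for the slightly biased coins.

A clause has distinct variables, and $\eta_\ell$ is $X_z/(pM)$ times the conditional probability that $\ell$ is false. Hence, given the play of the game,
\begin{equation*}
\prod_{\ell\in\text{clause }j}\eta_\ell\ \ge\ \Pr(j\mbox{ violated}\mid\mbox{play})-\sum_{z}\Big(1-\frac{X_z}{pM}\Big)^+,
\end{equation*}
where the sum is over the choices in clause $j$. Since $X_z$ is binomial with parameters $M$ and $p$, each summand has mean at most $1/\sqrt{pM}\le\delta/6$. Allowing a further $\delta/2$ per clause for the bias of the coins, we get
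\begin{equation*}
E\Big[\sum_jy_j\prod_{\ell\in\text{clause }j}\eta_\ell\Big]\ge\opt(y)-\delta m .
\end{equation*}
With \eqref{G_def} this proves part 1.

\emph{Part 2.} Run $\sigma$ on the corrected coins. Take the resource of a coin in its first live round. In each live round of a choice, take the copy of the literal that $\sigma$ makes false. In a live test, take an unused neighbor if there is one. This strategy does not depend on $y$, and $S$ is full.

The variables $X_z/(pM)$ have mean $1$ and are independent of each other and of the assignment. Therefore
\begin{equation*}
E\Big[\sum_jy_j\prod_{\ell\in\text{clause }j}\eta_\ell\Big]\le\cost(\sigma,y)+\frac{\delta m}{2}.
\end{equation*}
A test with a neighbor outside $S$ pays its reward whenever it is live and no other test sharing a resource with it is live. There are at most $3\Delta M^2$ such tests. Given $S$, the tests thus earn at least $(1-3\Delta M^2\pi)G(S)$ in expectation. By \eqref{pi_choice} and $G(S)\le\pi mp^{-3}$, this is at least $G(S)-\pi\delta m/2$. Part 2 follows.
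\hfill$\blacksquare$

\section{Proof of Lemma \ref{embedding_lemma}}

We first need a binomial tail whose square is much smaller than its first few point probabilities.

\begin{fact}
\label{binomial_fact}
There is a constant $L_0$ such that the following holds for $L\ge L_0$ and $R\le L^{1/4}$. Let $X$ be binomial with parameters $L$ and $p$, and let $h$ be the least integer with $\Pr(X>h)\le L^{-2}$. Then $\Pr(X=h+u)\ge L^{-3}/4$ for all integers $0\le u\le R$, and $\Pr(X<R)\le L^{-2}$.
$\hfill\diamond$
\end{fact}

\begin{IEEEproof}
Hoeffding's inequality gives the last claim for large $L$, and also $h\le pL+\sqrt{L\ln L}$. Write $b(x)=\Pr(X=x)$. A mode has probability at least $1/(L+1)>L^{-2}$, so it is at most $h$, and $b$ is nonincreasing from $h$ on. By minimality $\Pr(X\ge h)>L^{-2}$, so $b(h)\ge L^{-2}/(L+1)\ge L^{-3}/2$.

For $h\le x<h+R$ we have $x+1\le pL+2\sqrt{L\ln L}<L$, and hence
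\begin{equation*}
\frac{b(x+1)}{b(x)}=\frac{(L-x)p}{(x+1)(1-p)}\ge1-\frac{2}{p(1-p)}\sqrt{\frac{\ln L}{L}} .
\end{equation*}
For large $L$, a product of at most $L^{1/4}$ such ratios is at least $1/2$.
\end{IEEEproof}

\subsection{Construction}

Set
\begin{gather*}
L=\max\{L_0,\lceil32R^4/\delta\rceil\},\qquad\theta=L^{-2},\\
\kappa=L^{-3}/8,\qquad\beta=\kappa/R .
\end{gather*}
The choice of $L$ ensures that
\begin{equation}
\label{error_bound}
4R^3\theta^2\le\beta\delta .
\end{equation}
With $X$ and $h$ as in Fact \ref{binomial_fact}, let $U=(X-h)^+$ and $f(x)=E[\min(U,x)]$. Then $\Pr(U>0)\le\theta$, so $f(x)\le R\theta$ for $0\le x\le R$.

The frame is a sequence of \emph{blocks}. A \emph{guard} of a block is a packet of weight $2$ whose window is that block. The blocks are, in order:
\begin{itemize}
\item Blocks $i=1,\ldots,I$, where block $i$ has $s_i$ slots and $s_i-1$ guards.
\item Block $I+1$, with $L$ slots and no guards.
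\item \emph{Audit} blocks $k=1,\ldots,K$, each with $L$ slots and $h$ guards.
\end{itemize}
Each block $i\le I+1$ also has as many \emph{fillers} as it has slots. A filler has that block as its window and has weight $1+i\kappa$.

There is a token $(i,k)$ for each edge of the game, and a token $(I+1,k)$ with $v_{I+1,k}=0$ for each resource $k$. The window of token $(i,k)$ runs from the start of block $i$ to the end of audit $k$, and we call $k$ its \emph{class}. There are at most $R$ tokens, and $K$ and $I+1$ are also at most $R$. Let $B_k$ be the number of tokens of class at least $k$, minus $K-k+1$, so that $0\le B_k\le R$. Define
\begin{equation*}
\lambda_k=\Pr(U>B_k)+\kappa,\qquad\Lambda_k=\lambda_1+\cdots+\lambda_k .
\end{equation*}
Token $(i,k)$ has weight
\begin{equation*}
1+i\kappa+\Lambda_k+\beta v_{ik}.
\end{equation*}
Since $\lambda_k\le2\theta$, all fillers and tokens have weights in $[1,1+4R\theta]\subseteq[1,2]$. The network and its weights can be computed exactly in time $\poly(R/\delta)$.

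The increment $f(x+1)-f(x)=\Pr(U>x)$ is at most $\lambda_k-\kappa$ for $x\ge B_k$. For $0\le x<B_k$ it is at least $\Pr(U>B_k)+\Pr(U=B_k)\ge\lambda_k+\kappa$, by Fact \ref{binomial_fact}. So for all integers $x\ge0$,
\begin{equation}
\label{concavity}
f(x)-\lambda_k(x-B_k)\le f(B_k)-\kappa|x-B_k| .
\end{equation}

\subsection{Two Simplifications}

The links are identical and only one transmits at a time. We may therefore declare each slot \emph{good} with probability $p$, independently, and let a transmission succeed exactly in a good slot. We may also let the policy see whether the current slot is good before acting. Indeed, an ordinary policy can transmit the packet that it would pick in a good slot, and learn the state from the feedback. If it would idle, it can draw the state privately.

Next, in a good slot with a pending guard $g$, it is optimal to deliver $g$. Suppose that an optimal continuation delivers a non-guard $l$ instead. Deliver $g$ now and then imitate that continuation, delivering $l$ if and when it delivers $g$. This is feasible because the window of $l$ is a union of blocks, and so contains that of $g$. The delivered set is either unchanged or has $g$ in place of $l$, and $w_g\ge w_l$. The same argument applies to idling. By backward induction, some optimal policy always serves guards first, and we consider only such policies.

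Call a good slot \emph{spare} if no guard is pending in it. The spare slots and the reward from guards depend only on the channel. Block $i\le I$ has one spare slot if all its slots are good, which has probability $p^{s_i}$, and none otherwise. We identify this event with round $i$ being live. The numbers $U_1,\ldots,U_K$ of spare slots in the audits are independent copies of $U$.

Credit each spare slot of a block $i\le I+1$ with $1+i\kappa$. Let $A_1$ be the expected sum of these credits and the reward from guards, and define
\begin{equation*}
A_0=A_1+\sum_{k=1}^K[\Lambda_k+f(B_k)] .
\end{equation*}
This number can also be computed in polynomial time.

\subsection{Proof of Part 1}

Call a spare slot of a block $i\le I+1$ \emph{irregular} if it is left idle or is used for a token that arrived before block $i$. Let $Z$ be the number of irregular slots. Among the tokens delivered before the audits, let $D_k$ be the number of class $k$, and let $Y$ be the sum of their values $v_{ik}$. The reward from spare slots before the audits is at most their credits plus
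\begin{equation}
\label{early}
\beta Y+\sum_k\Lambda_kD_k-\kappa Z,
\end{equation}
with equality if $Z=0$.

When the audits begin, the number of pending tokens of class at least $k$ is $N_k=B_k+\sum_{j\ge k}(1-D_j)$. Exchanging the order of summation gives
\begin{equation}
\label{exchange}
\sum_k\Lambda_kD_k=\sum_k\Lambda_k-\sum_k\lambda_k(N_k-B_k).
\end{equation}
Audit $k$ delivers at most $\min(U_k,N_k)$ tokens. Given the history before the audits, the expected reward from tokens during the audits is therefore at most
\begin{equation}
\label{audit}
(1+4R\theta)\sum_kf(N_k)\le\sum_kf(N_k)+4R^3\theta^2 .
\end{equation}
Adding \eqref{early} and \eqref{audit}, and using \eqref{exchange}, \eqref{concavity}, and \eqref{error_bound}, we obtain
\begin{align}
\label{key}
w(v)\cdot\mu(\rho)\le{}&A_0+\beta\delta\\
&+E\Big[\beta Y-\kappa Z-\kappa\sum_k|N_k-B_k|\Big].\notag
\end{align}

Now define a game strategy that simulates $\rho$. In round $i$ it draws the slot states of block $i$ from their conditional law, given whether the round is live. If $\rho$ delivers a token $(i,k)$ in this block and resource $k$ is unused, the player takes $k$. Otherwise the player passes.

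Suppose that $Z=0$ and $N_k=B_k$ for all $k$. Then $D_k=1$ for all $k$, and each token delivered before the audits is delivered in the block where it arrived. The player thus earns exactly $Y$. In every other case, the bracket in \eqref{key} is at most $\beta R-\kappa=0$. So the bracket never exceeds $\beta$ times the player's earnings, and its mean is at most $\beta\val(v)$.

\subsection{Proof of Part 2}

Given a game strategy, serve guards first and use the spare slots as follows. In block $i\le I$, deliver token $(i,k)$ if the strategy takes resource $k$, and a filler if it passes. In block $I+1$, deliver the tokens $(I+1,k)$ of the unused resources, and then fillers. In the audits, deliver any pending token. This policy does not depend on $v$. It has $Z=0$ and $E[Y]=e(v)$.

With probability at least $1-\theta$, block $I+1$ has at least $K$ good slots, and then $D_k=1$ and $N_k=B_k$ for all $k$. If in addition no audit before the $k$th has a spare slot, then audit $k$ delivers $\min(U_k,B_k)$ tokens, each of weight at least $1$. These two conditions are independent of $U_k$, and both hold with probability at least $1-K\theta$. By the equality case of \eqref{early},
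\begin{equation*}
w(v)\cdot\mu(\rho)\ge A_1+\beta e(v)+(1-K\theta)\sum_k[\Lambda_k+f(B_k)] .
\end{equation*}
The last sum is at most $3R^2\theta$. The right-hand side is therefore at least $A_0+\beta e(v)-3R^3\theta^2$, and \eqref{error_bound} completes the proof.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{main_theorem}}

The dynamic programming recursion on the slot and the set of pending packets has depth $T$. Its values have polynomial length, since their denominators divide the $T$th power of the denominator of $p$. Evaluating it depth first computes $W(w)$ in polynomial space.

For hardness, take the instance of Lemma \ref{formula_lemma}, put $g=1/(6m)$, and apply Corollary \ref{simulation} with $\delta=g/4$. Let $a'=A(y)-\gamma(t+3g/4)$. By \eqref{upper}, non-members have $W(w(y))\le a'$. By \eqref{lower}, members have $W(w(y))\ge a'+\gamma g/2$.

Multiply the weights by $Q=\lceil2(|\cL|+1)/(\gamma g)\rceil$, which is polynomially bounded, and round them down. Rounding lowers $W$ by an amount between $0$ and $|\cL|$. With $a=Qa'$, non-members now have $W\le a$ and members have $W\ge a+1$.
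\hfill$\blacksquare$

\section{Proof of Theorem \ref{admission_theorem}}

Every vertex of $\cC$ is the vector $\mu(\rho)$ of a deterministic policy with some coordinates set to zero, so it has polynomial length. The recursion above finds an optimal point for any rational objective in polynomial space. Membership reduces to optimization in polynomial time for such polytopes \cite{GLS}, so it is in PSPACE.

For hardness we use the following result of Liu \cite[Proposition 2.8]{Liu07}. See also \cite[Theorem 5]{Gharibian10}, where it is stated as a threshold test.

\begin{fact}
\label{liu_fact}
Let $\mathcal{K}\subset\mathbb{R}^d$ be compact and convex. Suppose that it contains a known ball of radius $r$ and lies within distance $r'$ of the origin. Consider an oracle that accepts $x$ if the ball of radius $\xi$ around $x$ lies in $\mathcal{K}$, and rejects $x$ if its distance from $\mathcal{K}$ exceeds $\xi$. With this oracle, the maximum over $\mathcal{K}$ of a linear function of unit norm can be found to within $\zeta$. Both the running time and the required $1/\xi$ are polynomial in the input length, $r'$, $1/r$, and $1/\zeta$.
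$\hfill\diamond$
\end{fact}

Let $d=|\cL|$. Serving only one link, chosen uniformly at random, shows that $[0,p/d]^d\subseteq\cC\subseteq[0,1]^d$. So Fact \ref{liu_fact} applies with $r=p/(2d)$ and $r'=d$.

To implement its oracle for $\xi\le1$, reject any $x\notin[0,1]^d$, and otherwise call admission control with $1/\epsilon=\lceil2d/\xi\rceil$. Points outside $\cC$ are rejected. If the ball of radius $\xi$ around $x$ lies in $\cC$, then so does $x/(1-\epsilon)$, and $x$ is accepted. We can thus compute $W(w)$ to within $1/3$ for unary weights, which is PSPACE-hard by Theorem \ref{main_theorem}.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{scheduler_theorem}}
\label{scheduler_proof}

Call the register contents and the latest feedback the \emph{state} of a scheduler. The following two observations hold in any network and for any positive weights $w$.

First, a circuit and a starting state define a policy for one frame. Its expected reward is at most $W(w)$, and can be estimated by simulating independent frames.

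Second, let $x\in\cC$ attain $W(w)$, and suppose that a scheduler meets $(1-\epsilon)x$. Its average expected reward per frame has lower limit at least $(1-\epsilon)W(w)$, so some frame has expected reward at least $(1-2\epsilon)W(w)$. The channel outcomes and random bits of that frame are independent of the state at its start. Hence some fixed starting state gives expected reward at least $(1-2\epsilon)W(w)$.

Now take an instance from Theorem \ref{main_theorem}, and let $\epsilon=1/(4\sum_lw_l)$. A certificate is a circuit of size $(n/\epsilon)^c$ together with a starting state. If $W(w)\ge a+1$, the hypothesis provides a certificate with expected reward at least $a+1/2$. If $W(w)\le a$, every certificate has expected reward at most $a$. The reward of a frame lies between $0$ and $\sum_lw_l$, which is polynomially bounded. By Hoeffding's inequality, polynomially many simulated frames distinguish the two cases with probability at least $2/3$. Thus $\mathrm{PSPACE}\subseteq\mathrm{MA}$, and the reverse inclusion always holds.
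\hfill$\blacksquare$

\section{Proof of Theorem \ref{lp_theorem}}

We use a result of Braun, Fiorini, Pokutta, and Steurer \cite{BFPS}. It combines their factorization theorem for nested polyhedra with their bound on the nonnegative rank of the shifted unique disjointness matrix.

\begin{fact}
\label{bfps_fact}
Suppose that a polyhedron contains points indexed by $b\in\{0,1\}^N$ and satisfies linear inequalities indexed by $a\in\{0,1\}^N$, and that point $b$ has slack $1+(1-a\cdot b)^2$ in inequality $a$. Then its extension complexity is $2^{\Omega(N)}$.
$\hfill\diamond$
\end{fact}

Take the formula with choices $z_1,\ldots,z_N$, no coins, and the clauses $(z_i)$ for all $i$ and $(\neg z_i\vee\neg z_j)$ for all $i<j$. Apply Corollary \ref{simulation} with $\delta=1/6$, and let $\epsilon=\gamma\delta/(2|\cL|)$. Given $P$, let $P'$ be the set of $u\in\mathbb{R}^m$ for which some $\mu\in P$ satisfies
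\begin{equation}
\label{robust}
w(y)\cdot\mu\ge A(y)-\gamma[y\cdot u+2\delta]\quad\mbox{for all }y\in[0,1]^m .
\end{equation}
This condition has the form $\alpha_0+\sum_jy_j\alpha_j\ge0$ for all $y\in[0,1]^m$, where each $\alpha_j$ is affine in $(\mu,u)$. It holds exactly when there are numbers $t_j\le\min(0,\alpha_j)$ with $\alpha_0+\sum_jt_j\ge0$. So the extension complexity of $P'$ exceeds that of $P$ by at most $2m+1=O(N^2)$.

For an assignment $b$, let $u^b\in\{0,1\}^m$ indicate its violated clauses, and let $\mu^b$ be the point given by \eqref{lower}. Scaling $\mu^b$ by $1-\epsilon$ moves it into $P$ and lowers $w(y)\cdot\mu^b$ by at most $2|\cL|\epsilon=\gamma\delta$. Hence $u^b\in P'$. On the other hand, \eqref{upper} and \eqref{robust} show that $y\cdot u\ge\opt(y)-1/2$ for all $u\in P'$.

For $a\in\{0,1\}^N$, let $y^a$ give weight $a_i/2$ to $(z_i)$ and weight $a_ia_j$ to $(\neg z_i\vee\neg z_j)$. With $|a|=\sum_ia_i$ and $s=a\cdot b$,
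\begin{equation*}
2y^a\cdot u^b=|a|-s+s(s-1)=|a|-1+(1-s)^2 .
\end{equation*}
Thus $2\opt(y^a)\ge|a|-1$, and $P'$ satisfies $2y^a\cdot u\ge|a|-2$. The slack of $u^b$ in this inequality is $1+(1-a\cdot b)^2$, so Fact \ref{bfps_fact} applies to $P'$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{twocell_theorem}}

We start from \cite[Lemma 3.1]{PPSW}, which builds on \cite{CFLS}.

\begin{fact}
\label{ppsw_fact}
There are constants $\Delta$ and $\alpha\in(0,1)$ with the following property. For stochastic formulas with unit weights in which each variable occurs in at most $\Delta$ clauses, it is PSPACE-hard to approximate $m-\opt$, the largest expected number of satisfied clauses, within a factor $\alpha$.
$\hfill\diamond$
\end{fact}

\emph{An exact embedding.} Consider any matching game. The first cell has one packet of weight $1$ for each resource, whose window is the whole frame. Round $i$ becomes a block of $s_i$ slots, with the following packets in the second cell:
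\begin{itemize}
\item $s_i-1$ guards of weight $3$, whose window is the block.
\item A \emph{default} packet of weight $2$, and a \emph{selector} of weight $1+v_{ik}$ for each edge $(i,k)$. Their window is the last slot of the block.
\end{itemize}
Selector $(i,k)$ is compatible with resource packet $k$, and all other pairs conflict. No slot can earn more than $3p$ in expectation.

Let $V(S)$ be the optimal expected reward after block $i$ when $S$ is the set of pending resource packets. It is nondecreasing in $S$. In the last slot of block $i$, the value is $3p+V(S)$ if a guard is pending. Otherwise the best action is to send either the default packet or a selector together with its resource. The value is then $2p+V(S)+pg(S)$, where $g(S)$ is the largest of $0$ and the numbers
\begin{equation*}
v_{ik}+V(S\setminus\{k\})-V(S),\qquad k\in S,\ (i,k)\in\mathcal{E}.
\end{equation*}
With $j\ge2$ slots left in the block, a guard is always pending. Sending guards before the last slot, and then a guard or the default packet, yields at least $3pj-p+V(S)$. Any other action in the current slot yields at most $3pj-2p+V(S)$. So guards are sent in the first $s_i-1$ slots, and the value at the start of the block is
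\begin{equation*}
3ps_i-p^{s_i}+V(S)+p^{s_i}g(S).
\end{equation*}
Up to an additive constant, this is the recursion for the value of the game. Therefore
\begin{equation}
\label{exact}
W=\sum_i(3ps_i-p^{s_i})+\val(v).
\end{equation}

\emph{Part 1.} Apply Lemma \ref{game_lemma} to a formula from Fact \ref{ppsw_fact}, with $\delta=(1-\alpha)/8$. Then $\pi$ is a constant and $W\le3T=O(m)$. Choose a constant $\epsilon_1\in(0,1)$ such that $3\epsilon_1T\le\pi\delta m$ on all these instances. By \eqref{exact} and Lemma \ref{game_lemma}, a $(1-\epsilon_1)$-approximation of $W$ determines $m-\opt$ to within $2\delta m=(1-\alpha)m/4$. Random choices show that $m-\opt\ge m/2$. Subtracting $(1-\alpha)m/4$ from the estimate thus gives an $\alpha$-approximation. This proves part 1 for $\epsilon_1$, and hence for $\epsilon_0=\epsilon_1/4$.

\emph{Part 2.} For a threshold $a\in[p,3T]$, consider the promise problem of accepting if $W\ge a$ and rejecting if $W\le(1-3\epsilon_0)a$. Under the hypothesis, the certificates of Appendix \ref{scheduler_proof} give it an MA protocol, because in the first case some certificate has expected reward at least $(1-2\epsilon_0)a$. The proof that $\mathrm{MA}\subseteq\Sigma_2^p$ applies to promise problems, so some language in $\Sigma_2^p$ solves this one.

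Since $p\le W\le3T$, query that language at all thresholds $p(1-\epsilon_0)^{-j}\le3T$ with $j\ge0$, and let $a$ be the largest one accepted. Then $a\ge(1-\epsilon_0)W$ and $W>(1-3\epsilon_0)a$. Hence $(1-3\epsilon_0)a$ lies between $(1-\epsilon_1)W$ and $W$. By part 1, $\mathrm{PSPACE}\subseteq\mathrm{P}^{\Sigma_2^p}$, and the reverse inclusion always holds.
\hfill$\blacksquare$

\end{document}
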